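# Ties in Empirical Risk Minimization Cost Only the Noiseless Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

How different can the expected errors of two classifiers be if both minimize the empirical error? For a class of VC dimension $V$ that contains a perfect classifier, the classical answer is $O(V\log(en/V)/n)$. We prove that the same bound holds in expectation for every distribution, although the excess risk may then be of order $\sqrt{V/n}$. More generally, the expected errors of all classifiers within $k$ mistakes of the empirical optimum lie in an interval of mean length $O((k+1)V\log(en/V)/n)$. No margin, uniqueness or Gaussian approximation assumption is needed. We give matching lower bounds, and show that for a fixed class the worst-case rate for exact minimizers is $1/n$, $(\log n)/n$ or $1$.

**Keywords:** empirical risk minimization, expected error stability, almost-minimizers, VC entropy

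## 1. Introduction

With the zero-one loss, empirical risk minimization (ERM) seldom determines a single hypothesis. Many classifiers may tie, and an optimizer may stop a few mistakes short of the minimum. We ask how much the remaining choice can matter. If one learner breaks ties with full knowledge of the distribution, and another breaks them as badly as possible, how far apart are their expected errors? We call this difference the *spread*.

When the class contains a perfect classifier, the spread is the largest error of a consistent hypothesis. It is then $O(V\log(en/V)/n)$ (Vapnik and Chervonenkis, 1974; Blumer et al., 1989). Similar rates hold under margin conditions (Massart and Nédélec, 2006), because every empirical minimizer is then nearly optimal. For general distributions this reasoning gives only $\sqrt{V/n}$, which is essentially the error stability bound of Kearns and Ron (1999).

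The closest earlier result is due to Caponnetto and Rakhlin (2006, Section 6), who showed that the spread can be of smaller order than $n^{-1/2}$ without a margin condition. They consider VC-subgraph classes with a Komlós–Major–Tusnády (KMT) approximation at rate $n^{-\alpha}$, and tolerance $o(n^{-1/2-\eta})$. They obtain a spread of $o_P(n^{-1/2-\kappa})$ for $\kappa<1/2$ satisfying
$$\kappa<\frac{\min(\alpha,\eta)}{6(2V+1)}.$$
For binary classes we remove the KMT condition and reach every $\kappa<\min(\eta,1/2)$. This exponent is optimal and does not depend on $V$. Our bound holds at every sample size, with the correct dependence on the complexity of the class.

Other work concerns the distance between minimizers, or their losses at a point. Rubinstein and Simma (2012) treat finite classes with several risk minimizers. Escande (2023) assumes growth conditions, and Kur et al. (2023) treat least squares over convex classes. Ota (2026) gives sharp diameter bounds for the near-maximizers of a Gaussian process. Passing through the diameter is wasteful for our question. Consider all classifiers on $V$ equally likely points with fair-coin labels, where $V\le n\le V^2$. The vote is tied at a fraction of order $\sqrt{V/n}$ of the points, and inserting this $L_1$-diameter into a ratio inequality gives only $(V/n)^{3/4}$.

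We instead study the law of one training example conditioned on the selected hypothesis. Several ingredients are borrowed. Selecting the first hypothesis below a random error level is a device from replicable learning (Bun et al., 2023). Steinke and Zakynthinou (2020) used a fixed order on the class to limit the information that ERM reveals. Bounding the influences of a monotone event by its correlations with the coordinates is familiar from Talagrand (1996) and Kane (2014). The new step is that the conditional density bounds both the risk gap of a tie and its probability. The product of the two is then controlled by a divergence of order $1/n$.

Section 2 fixes notation, and Section 3 contains the upper bound. Section 4 applies it to perturbed samples. Sections 5 and 6 establish optimality, first over all classes of a given complexity and then for each fixed class. Section 7 concludes. The longer proofs are in the appendices.

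## 2. Notation and Background Results

Let $Z_1,Z_2,\dots$ be independent with law $P$. Write $S=S_n=(Z_1,\dots,Z_n)$, with empirical measure $P_n$. Let $\mathcal F$ be a countable class of measurable $\{0,1\}$-valued functions, such as the losses of a class of classifiers. Our results also cover any class whose members are pointwise limits of sequences from a countable subclass, since passing to that subclass changes none of the quantities below.

For a finite sample $T$, put $L_T(f)=\sum_{z\in T}f(z)$ and $L_T^*=\min_fL_T(f)$. We write $T+z$ for $T$ with $z$ appended. The letters $c,C$ denote positive absolute constants.

**Definition 1** *For $\xi\ge0$, the set of almost-minimizers and its spread are*
$$\mathcal M_S^\xi=\{f\in\mathcal F:L_S(f)\le L_S^*+n\xi\},\qquad W_S(\xi)=\sup_{f,g\in\mathcal M_S^\xi}|Pf-Pg|.$$

**Definition 2** *The VC entropy of $\mathcal F$ is*
$$H(n)=\mathbb E\log\#\{(f(Z_1),\dots,f(Z_n)):f\in\mathcal F\}.$$

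The function $H$ is nondecreasing and at most $\log|\mathcal F|$. If the VC dimension is at most $V$, where $1\le V\le n$, Sauer's lemma gives $H(n)\le V\log(en/V)$.

We use symmetrization in its offset form (compare Liang et al., 2015). Let $Z_1',Z_2',\dots$ be an independent copy of the data.

**Proposition 3** *Let $\mathcal U$ be a finite set of functions with values in $[-1,1]$, depending symmetrically on the $2m$ points $Z_1,\dots,Z_m,Z_1',\dots,Z_m'$. Put $d_i(u)=u(Z_i)-u(Z_i')$. For every real $\lambda$,*
$$\mathbb E\max_{u\in\mathcal U}\sum_{i=1}^m\Big(\lambda d_i(u)-\frac{\lambda^2}{2}d_i(u)^2\Big)\le\mathbb E\log|\mathcal U|.$$

Indeed, swapping each pair at random multiplies the $d_i$ by independent signs and leaves $\mathcal U$ fixed. Since $\cosh x\le e^{x^2/2}$, the exponential of each sum has mean at most one over the signs. Jensen's inequality gives the claim.

The lower bounds need two binomial estimates. The first is Chernoff's bound, and the second is the reverse bound of Klein and Young (2015).

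**Proposition 4** *Let $B_r$ be the distribution function of $\mathrm{Bin}(n,r/n)$, with $0<r\le n/2$. Then $B_r(r-\sqrt{2rx})\le e^{-x}$ for $x\ge0$, and $B_r(r-\sqrt{rx}/3)\ge e^{-x}$ for $27\le x\le r$.*

## 3. Main Result

**Theorem 5** *For every binary class $\mathcal F$, every $P$, every $n\ge1$ and every $\xi\ge0$,*
$$\mathbb E\,W_S(\xi)\le2\xi+668\,(1+n\xi)\frac{H(2n+2)}{n}.$$
*In particular, if $\mathcal F$ has VC dimension at most $V$ and $1\le V\le n$, then*
$$\mathbb E\,W_S(\xi)\le C(1+n\xi)\frac{V\log(en/V)}{n}.$$

Unlike its noiseless counterpart, this bound has no version with exponential tails. Take $\mathcal F=\{f,1-f\}$, with $Pf=1/2+n^{-1/2}$ and $n$ large and even. A tie has probability of order $n^{-1/2}$ and produces a spread of $2n^{-1/2}$.

For the proof, put
$$K=\lfloor n\xi\rfloor+1,\qquad h=H(2n+2)/n.$$
Suppose that $\mathcal F$ is finite and carries a total order $\prec$. For a sample $T$ of any size and $j=0,\dots,K-1$, let $F_j(T)$ be the first function with $L_T(f)\le L_T^*+j$. Define
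$$\phi_f(T)=\#\{j:F_j(T)=f\},\qquad\text{so that}\qquad\sum_f\phi_f(T)=K.$$
We have $F_j(T)=f$ exactly when $L_T(f)\le L_T^*+j<\min_{g\prec f}L_T(g)$. Counting these $j$ gives
$$\phi_f(T)=\Big(\min_{g\in\mathcal F}\big\{L_T(g)-L_T(f)+K\,\mathbf 1[g\not\prec f]\big\}\Big)_+.\tag{1}$$
Call a pair $(f,g)$ *tight for $T$* if $\phi_f(T)\ge1$ and $g$ attains the minimum in (1). The following lemma, proved in Appendix A, holds for any order.

**Lemma 6** *Let $\mathcal T$ be a set of pairs that are tight for $S$, chosen measurably, no two of which have the same first member. Then*
$$\mathbb E\sum_{(f,g)\in\mathcal T}\big(Pf-Pg-2\xi\,\mathbf 1[g\not\prec f]\big)\le334\,Kh.$$

**Proof** [Theorem 5] First let $\mathcal F$ be finite. Order it by increasing expected error, breaking ties arbitrarily. Let $g_0,\dots,g_m$ be the distinct terms of $F_0(S),\dots,F_{K-1}(S)$, in order of appearance. Then $g_0$ is an exact minimizer, and $g_m$ has the least expected error in $\mathcal M_S^\xi$.

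Suppose that $F_j=g_i$ and $F_{j+1}=g_{i+1}$. Then $g_{i+1}\prec g_i$, and
$$L_S(g_{i+1})=\min_{g\prec g_i}L_S(g)=L_S^*+j+1<L_S^*+K.$$
Thus each pair $(g_i,g_{i+1})$ is tight. The sum in Lemma 6 telescopes to give
$$\mathbb E(Pg_0-Pg_m)\le334Kh.$$

Now reverse the order and let $f=F_{K-1}(S)$. This function has the greatest expected error in $\mathcal M_S^\xi$. Each of its predecessors makes at least $L_S^*+K$ mistakes, so $g_0$ attains the minimum in (1). Applying Lemma 6 to the single pair $(f,g_0)$ gives
$$\mathbb E(Pf-Pg_0)\le2\xi+334Kh.$$
Adding the two bounds proves the theorem for finite classes.

For countable $\mathcal F$, take finite subclasses increasing to $\mathcal F$. For each $S$ they eventually contain an exact minimizer, and from then on their spreads increase to $W_S(\xi)$. Fatou's lemma completes the proof. ■

## 4. Expected Error Stability of almost-ERM

Theorem 5 covers all almost-minimizers at once. It therefore allows both the perturbation of the sample and the choice of minimizer to be adversarial.

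**Corollary 7** *Let $\mathcal F$ have VC dimension at most $V$, with $1\le V\le n$. For integers $k,m\ge0$,*
$$\mathbb E\sup_{S',f,f'}|Pf-Pf'|\le C(1+k+m)\frac{V\log(en/V)}{n}.$$
*Here $S'$ ranges over the samples obtained from $S$ by at most $m$ insertions and deletions, and $f,f'$ are within $k$ mistakes of the optimum on $S,S'$ respectively.*

**Proof** One insertion or deletion changes any difference $L(f')-L(g)$ by at most one. Hence both $f$ and $f'$ belong to $\mathcal M_S^{(k+m)/n}$. ■

For example, let $f_t$ be any empirical minimizer on the first $t$ examples. Summing Corollary 7 bounds the total variation of the learning curve:
$$\mathbb E\sum_{t=V}^{n}|Pf_{t+1}-Pf_t|\le CV\log^2(en/V).$$

If $\xi(n)=O(n^{-1/2-\eta})$, Theorem 5 gives
$$n^{1/2+\kappa}\sup_P\mathbb E\,W_S(\xi(n))\to0\qquad\text{for every }\kappa<\min(\eta,1/2),$$
as announced in the introduction.

The entropy form of the theorem also reaches beyond Donsker classes. For $\xi=O(1/n)$, the mean spread is $o(n^{-1/2})$ whenever $H(n)=o(\sqrt n)$. Consider all subsets of $\{2,3,\dots\}$, with $P\{j\}$ proportional to $(j\log j)^{-2}$. Here $H(n)\le\sum_j\min(1,nP\{j\})=o(\sqrt n)$. The class is not $P$-Donsker, because that would require $\sum_j\sqrt{P\{j\}}<\infty$ (Dudley, 1999, Section 7.3).

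## 5. Optimality of the Rates

One might hope to replace the product of tolerance and entropy in Theorem 5 by a sum. The next theorem, proved in Appendix B, rules this out. Here $\asymp$ denotes equality up to absolute constant factors.

**Theorem 8** *There are absolute constants $N_0,C_0$ such that the following hold.*

*(a) If $N_0\le N\le e^n$ and $0\le\xi\le1$, then*
$$\sup_{|\mathcal F|\le N}\ \sup_P\ \mathbb E\,W_S(\xi)\asymp\min\Big\{(1+n\xi)\frac{\log N}{n},\ \xi+\sqrt{\frac{\log N}{n}}\Big\}.$$

*(b) If $V\ge20$, $n\ge C_0V$ and $1+n\xi\le(n/V)^{1/3}$, then*
$$\sup_{\mathrm{VC}(\mathcal F)\le V}\ \sup_P\ \mathbb E\,W_S(\xi)\asymp(1+n\xi)\frac{V\log(n/V)}{n}.$$

Theorem 5 does not extend to real-valued VC-subgraph classes. Consider $f_\theta(s,w)=\theta s+\theta^2w$ for $|\theta|\le1$. Let $s$ be a fair sign, and let $w=n^{-1/2}$ almost surely. With $G=n^{-1/2}\sum_is_i$, we have
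$$\sqrt n\,P_nf_\theta=(\theta+G/2)^2-G^2/4,\qquad Pf_\theta=\theta^2/\sqrt n.$$
For large $n$, the event $1/2\le|G|\le1$ has probability bounded away from zero. On this event every $\theta$ within $n^{-1/4}$ of $-G/2$ is a $1/n$-almost-minimizer. Consequently $W_S(1/n)\ge n^{-3/4}/2$.

## 6. Rates for a Fixed Class

In the noiseless setting, some classes need the logarithmic factor and others do not (Auer and Ortner, 2007; Hanneke, 2016). Thresholds on the line, for instance, have rate $1/n$. With arbitrary labels this distinction disappears.

**Theorem 9** *Let $\mathcal H$ be a class of at least three binary classifiers, and let $\mathcal F$ be its zero-one loss class. As $n\to\infty$, up to constants depending on $\mathcal H$,*
$$\sup_P\mathbb E\,W_S(0)\ \text{ is of order }\ \begin{cases}1/n&\text{if $\mathcal H$ is finite,}\\(\log n)/n&\text{if $\mathcal H$ is infinite and has finite VC dimension,}\\1&\text{if $\mathcal H$ has infinite VC dimension.}\end{cases}$$

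For thresholds the logarithm comes from ties at all distances. In our construction, the first and last minimizers lie $r$ points apart with probability at least $cr^{-3/2}$. Their expected errors then differ by about $\sqrt r/n$, and summing over $r$ gives a harmonic series. The full proof is in Appendix B.

## 7. Conclusions

For binary losses, noise can raise the excess risk of ERM to order $\sqrt{V/n}$, but the mean effect of tie-breaking still obeys the noiseless bound. Each additional mistake of tolerance, and each adversarially changed example, adds at most a constant multiple of that bound.

Two questions remain open. For VC classes, we have not determined the exact logarithmic factor when $1+n\xi$ approaches $\sqrt{n/V}$. We also do not know whether Theorem 5 extends to losses with three values, where the monotonicity used in Lemma 10(a) fails.

## Appendix A.

This appendix proves Lemma 6. We condition on the selected hypothesis being $f$, which tilts the law of a training example. If a competitor $g$ has smaller expected error, the tilt must compensate for that advantage on the set where $f$ and $g$ disagree. On the other hand, each tight pair $(f,g)$ contributes to the tilt on that same set. Because losses are binary, these contributions cannot cancel.

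Let $\nu$ be uniform on $\{n,n+1\}$ and $J$ uniform on $\{0,\dots,K-1\}$, independent of each other and of the data. Two sample sizes are used so that one density records both insertions and deletions. Put $F=F_J(S_\nu)$ and
$$p_f=\Pr(F=f)=\frac{\mathbb E\phi_f(S_\nu)}{K}.$$
When $p_f>0$, define
$$q_f(z)=\frac{\mathbb E\phi_f(S_{\nu-1}+z)}{Kp_f},\qquad\alpha_f=\frac{\mathbb E\phi_f(S_{\nu-1})}{Kp_f},\qquad D_f=P\frac{(q_f-1)^2}{q_f+1}.$$
Thus $q_f$ is the $P$-density of $Z_1$ given $F=f$. When $p_f=0$, set $q_f=\alpha_f=1$ and $D_f=0$. Almost surely, such an $f$ is not the first member of a pair tight for $S$.

Group the members of $\mathcal F$ by their values on $Z_1,\dots,Z_m,Z_1',\dots,Z_m'$, and let $\mathcal R_m$ consist of the first member of each group. This set depends symmetrically on the $2m$ points, and $\mathbb E\log|\mathcal R_m|=H(2m)$. By (1),
$$\phi_f(S_m)>0\quad\Longrightarrow\quad f\in\mathcal R_m.\tag{2}$$

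**Lemma 10** *The following hold, where $p_f>0$ in (a) and (b).*

*(a) We have $(1-2f)(q_f-\alpha_f)\ge0$, and*
$$2Kp_f\,|q_f(z)-\alpha_f|=\sum_{m\in\{n-1,n\}}\mathbb E\,|\phi_f(S_m+z)-\phi_f(S_m)|.$$

*(b) For every $g\in\mathcal F$, $\ P\big(q_f\,(f-g)\big)\le\xi\,\mathbf 1[g\not\prec f]$.*

*(c) The average divergence $D=\sum_fp_fD_f$ is at most $4h$.*

**Proof** (a) If $f(z)=0$, appending $z$ cannot decrease any difference $L(g)-L(f)$. If $f(z)=1$, it cannot increase any of them. By (1),
$$(1-2f(z))\big(\phi_f(T+z)-\phi_f(T)\big)\ge0\qquad\text{for every }T.$$
Taking $T=S_{\nu-1}$ and averaging proves both claims.

(b) If $\phi_f(T)\ge1$, then (1) gives $L_T(f)-L_T(g)\le(K-1)\mathbf 1[g\not\prec f]$. By exchangeability,
$$Kp_f\,P\big(q_f(f-g)\big)=\mathbb E\Big[\phi_f(S_\nu)\frac{L_{S_\nu}(f)-L_{S_\nu}(g)}{\nu}\Big]\le Kp_f\,\xi\,\mathbf 1[g\not\prec f].$$

(c) Let $u_f=(q_f-1)/(q_f+1)$ and $d_i=u_F(Z_i)-u_F(Z_i')$. Given $F=f$, the variables $Z_1$ and $Z_1'$ have densities $q_f$ and $1$. Hence
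$$\mathbb Ed_1=D,\qquad\mathbb Ed_1^2\le2\sum_fp_fP\big((q_f+1)u_f^2\big)=2D.$$
Condition on $J$ and on $\nu=m$. Then $d_1,\d_2,\dots,d_m$ are exchangeable, and $F\in\mathcal R_m$ by (2). Apply Proposition 3 to $\{u_f:f\in\mathcal R_m\}$ with $\lambda=1/2$. The conditional mean of $d_1/2-d_1^2/8$ is then at most $H(2m)/m\le h$. Averaging gives $D/2-D/4\le h$. ■

Part (a) controls ties through $|q_f-\alpha_f|$, whereas part (c) controls $|q_f-1|$. The next lemma reconciles the two by reflecting $\alpha_f$ about $1$.

**Lemma 11** *For each $f$ with $p_f>0$ there is a function $b_f$ with values in $[0,3/2]$ such that*
$$P\big(b_f\,|q_f-\alpha_f|\big)\le\tfrac52D_f\tag{3}$$
*and, for all $g\in\mathcal F$,*
$$\tfrac12(Pf-Pg)\le\xi\,\mathbf 1[g\not\prec f]+15D_f+P\big(b_f\,|f-g|\big).\tag{4}$$

**Proof** Drop the subscripts on $q$, $\alpha$ and $b$. Put
$$\gamma=\max(2-\alpha,\tfrac12)\in[\tfrac12,2],\qquad b=\big((1-2f)(q-\gamma)\big)_+\mathbf 1\big[|q-1|<\tfrac12\big].$$
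Clearly $0\le b\le3/2$.

Suppose first that $\alpha\ge3/2$. On $\{f=0\}$ we have $q\ge\alpha\ge3/2$. On $\{f=1\}$, the inequality $\gamma>q$ requires $q<1/2$. So $b=0$ everywhere.

If $\alpha<3/2$, then wherever $b>0$, Lemma 10(a) gives
$$b\,|q-\alpha|=(q-2+\alpha)(q-\alpha)=(q-1)^2-(1-\alpha)^2\le\frac52\,\frac{(q-1)^2}{q+1}.$$
This proves (3).

Since $g-f=(1-2f)|f-g|$,
$$\gamma(f-g)=q(f-g)+(1-2f)(q-\gamma)|f-g|.$$
Where $|q-1|<1/2$, the last term is at most $b|f-g|$. Elsewhere it is at most
$$|q-1|+1\le3|q-1|\le15\frac{(q-1)^2}{q+1}.$$
Integrating and using Lemma 10(b), we find that $\gamma(Pf-Pg)$ is at most the right side of (4). That side is nonnegative and $\gamma\ge1/2$, so (4) follows. ■

**Proof** [Lemma 6] Set $b_f=0$ when $p_f=0$. We sum (4) over $\mathcal T$ and bound its last two terms.

A given $f$ is the first member of a pair in $\mathcal T$ with probability at most $\mathbb E\phi_f(S)\le2Kp_f$. Therefore
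$$\mathbb E\sum_{\mathcal T}15D_f\le30KD.\tag{5}$$

Next, write $|f-g|=f(1-g)+(1-f)g$, and let $(f,g)$ be tight. By (1), appending a point with $f=1$ and $g=0$ lowers $\phi_f$ by at least one. So does deleting a sample point with $f=0$ and $g=1$. Each $f$ occurs at most once as a first member, so
$$\mathbb E\sum_{\mathcal T}P\big(b_ff(1-g)\big)\le\sum_f\mathbb E\big[b_f(Z_{n+1})\,|\phi_f(S_{n+1})-\phi_f(S_n)|\big].$$
Similarly, using exchangeability,
$$\mathbb E\sum_{\mathcal T}P_n\big(b_f(1-f)g\big)\le\sum_f\mathbb E\big[b_f(Z_n)\,|\phi_f(S_n)-\phi_f(S_{n-1})|\big].$$
By Lemma 10(a) and (3), the two right sides add up to
$$\sum_f2Kp_f\,P\big(b_f|q_f-\alpha_f|\big)\le5KD.\tag{6}$$

It remains to replace $P_n$ by $P$ in the second sum. Let $P_n'$ be the empirical measure of $Z_1',\dots,Z_n'$, and let
$$\mathcal U=\{\tfrac23b_f(1-f)g:f,g\in\mathcal R_n\}.$$
These functions take values in $[0,1]$, so $d_i(u)^2\le u(Z_i)+u(Z_i')$. Proposition 3 with $\lambda=-2/3$ yields
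$$\tfrac49\,\mathbb E\max_{u\in\mathcal U}(P_n'-2P_n)u\le\frac{2H(2n)}{n}\le2h.$$
The maximum is nonnegative because $0\in\mathcal U$.

For $(f,g)\in\mathcal T$, we have $f\in\mathcal R_n$ by (2), and $g$ agrees with a member of $\mathcal R_n$ on all $2n$ points. Also $|\mathcal T|\le K$, and $\mathcal T$ is independent of $P_n'$. Hence
$$\mathbb E\sum_{\mathcal T}(P-2P_n)\big(b_f(1-f)g\big)\le K\cdot\tfrac32\cdot\tfrac92h\le7Kh.$$
Together with (6), this gives
$$\mathbb E\sum_{\mathcal T}P\big(b_f|f-g|\big)\le10KD+7Kh.$$
By (4), (5) and Lemma 10(c), the expectation in Lemma 6 is at most $2(40KD+7Kh)\le334Kh$. ■

## Appendix B.

This appendix proves Theorems 8 and 9. The first construction uses the sharp concentration of a minimum of many independent variables, as in the random energy model of Derrida (1981). We balance a large family of worse hypotheses against a smaller family of better ones.

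**Lemma 12** *Let $N\ge N_0$ and $K\ge1$ be integers with $K^2\log N\le n$. There are a distribution $P$ and at most $N$ binary functions, independent under $P$ and with means at most $K^2\log N/n$, for which*
$$\Pr\Big(W_S\big(\tfrac{K-1}{n}\big)\ge\frac{K\log N}{700\,n}\Big)\ge\frac1{16}.$$

**Proof** The functions will be coordinates of a product space. Put $N_1=\lfloor N/2\rfloor$ and $\lambda=\log N_1$. For large $N_0$, it suffices to obtain a spread of $K\lambda/(600n)$.

If $K<300$, take the zero function and $N_1$ functions of mean $p=\lambda/(2n)$. Since $(1-p)^n\ge e^{-2pn}=1/N_1$, one of the latter vanishes on $S$ with probability at least $1-1/e$. The spread is then $p\ge K\lambda/(600n)$.

Now let $K\ge300$. Put $r=10^{-4}K^2\lambda\ge9\lambda$, and choose an integer $N_2$ with $\lambda/200\le\log N_2\le\lambda/100$. Let $t$ be the least integer with $B_r(t)\ge1/N_1$. Proposition 4 gives
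$$\tfrac13\sqrt{r\lambda}\le r-t\le\sqrt{2r\lambda}\le r/2.$$
In particular, $B_r(t)\le e^{-\lambda/18}<1/N_2$, whereas $B_t(t)\ge1/2$. By continuity, some $\rho\in(t,r)$ satisfies $B_\rho(t)=1/N_2$. Another application of Proposition 4 gives
$$\tfrac13\sqrt{\rho\lambda/200}\le\rho-t\le\sqrt{r\lambda/50}.$$
Consequently
$$r-\rho\ge\tfrac16\sqrt{r\lambda}=\frac{K\lambda}{600},\qquad\frac tr\le\frac t\rho\le1-\frac2K.$$

Take $N_1$ functions of mean $r/n$ and $N_2$ functions of mean $\rho/n$. For a binomial variable $X$ of mean $a\ge j$,
$$\Pr(X=j-1)\le\frac ja\Pr(X=j).$$
Thus, for either family, with size $N_i$ and distribution function $B$,
$$N_iB(t-K)\le N_iB(t-1)(1-2/K)^{K-1}\le\tfrac14.$$
The least number of mistakes in the family is at most $t$ with probability at least $1-1/e$. It therefore lies in $(t-K,t]$ with probability at least $1/4$.

With probability at least $1/16$ this happens for both families. Both then contain an almost-minimizer, and the spread is $(r-\rho)/n$. ■

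**Proof** [Theorem 8] The upper bounds follow from Theorem 5 and from
$$\mathbb EW_S(\xi)\le\xi+2\,\mathbb E\max_f|P_nf-Pf|\le\xi+C\sqrt{\log N/n}.$$
For the lower bounds, let $K=\lfloor n\xi\rfloor+1$.

(a) If $K^2\log N\le n$, apply Lemma 12. Otherwise apply it with $\lfloor\sqrt{n/\log N}\rfloor$ in place of $K$. By monotonicity in $\xi$, this gives a mean spread of at least $c\sqrt{\log N/n}$. Finally, the class $\{0,\mathbf 1_A\}$ with $P(A)=\xi/2$ has mean spread at least $\xi/4$, by Markov's inequality.

(b) Put $\ell=\log(n/V)$ and $N=\lfloor e^{V\ell/100}\rfloor$. Then $K^2\log N/n\le e^{-\ell/4}$. Take the class and distribution of Lemma 12, and write $w=K\log N/(700n)$. Draw $M=n^3$ independent points from $P$. Restrict the class to these points, and let $Q$ be their empirical measure.

If $V$ of the points are shattered, at least $2^{V-1}$ distinct functions equal one on at least half of them. By independence, the probability that such a set exists is at most
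$$M^V\big(N2^Ve^{-V\ell/8}\big)^{2^{V-1}}\le\exp\big(3V\log n-2^{V-1}V\ell/10\big)\le\tfrac1{100},$$
provided $C_0$ is large. Hoeffding's inequality also gives $\max_f|Qf-Pf|\le w/4$, except with probability $2Ne^{-Mw^2/8}\le1/100$.

Now sample from $Q$ by drawing $n$ uniform indices. They are distinct with probability at least $1-1/n$. Given that they are distinct, the sample has law $P^n$. So, with probability at least
$$\tfrac1{16}(1-1/n)-\tfrac2{100}\ge\tfrac1{32},$$
the restricted class has VC dimension below $V$ and its spread under $Q$ is at least $w/2$. Some realization of the $M$ points therefore gives an admissible class with mean spread at least $w/64$. ■

The last proof reduces every infinite class to singletons or thresholds. Li et al. (2022) use a related Ramsey argument for the eluder dimension.

**Proof** [Theorem 9] Theorem 5 and the inequality $W_S\le1$ give the upper bounds.

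Among three distinct classifiers, some two agree at one point and disagree at another. Give the second point mass $1/(n+1)$ and the first the remaining mass, and label both by one of the two classifiers. Then $\mathbb EW_S(0)\ge1/(e(n+1))$.

If the VC dimension is infinite, the uniform distribution on $2n$ shattered points, all labelled zero, gives $W_S(0)\ge1/2$.

It remains to prove the lower bound $c\log n/n$ for infinite $\mathcal H$ and large $n$. Put $\ell=\lceil2n/\log n\rceil+1$. There is an infinite sequence $x_0,x_1,\dots$ any two of whose points receive different labels from some classifier. By Ramsey's theorem, we may pass to a subsequence on which all increasing $(2\ell+1)$-tuples carry the same set of label patterns. The same then holds for each shorter length. Below, $a^\ell$ denotes $\ell$ repetitions of the label $a$, and $\bar a=1-a$.

*Case 1: some pattern $a^\ell\,\bar a\,a^\ell$ occurs.* Shifting the tuple shows that on $x_{\ell+1},\dots,x_{2\ell}$ the class realizes the constant labelling $a$, as well as every labelling that differs from it at one point. Take the uniform distribution on these points, all labelled $a$.

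The expected number of unseen points is $\ell(1-1/\ell)^n\ge\ell/\sqrt n\ge1$. The events that individual points are unseen are pairwise negatively correlated. By the second moment method, some point is unseen with probability at least $1/2$. Hence $\mathbb EW_S(0)\ge1/(2\ell)$.

*Case 2: neither of these patterns occurs.* We first show that every classifier is monotone along the sequence. Suppose that the pattern $010$ occurs; the pattern $101$ is symmetric. Then some classifier realizes it on $x_{2\ell},x_{4\ell},x_{6\ell}$. These points split $x_1,\dots,x_{8\ell-1}$ into four blocks of length $2\ell-1$, each with a majority label.

If both middle majorities are $0$, the classifier exhibits $0^\ell10^\ell$. Otherwise one middle majority is $1$. Then an outer majority of $1$ gives $1^\ell01^\ell$, while two outer majorities of $0$ give $0^\ell10^\ell$. Each possibility contradicts the assumption of Case 2.

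So all classifiers are monotone. Consecutive points are separated by some classifier, and all pairs carry the same patterns. After exchanging the labels if necessary, the class therefore contains every threshold $h_t(x_j)=\mathbf 1[j>t]$.

Let $m=\lfloor n^{1/3}\rfloor$. For $1\le j\le m$, give $x_j$ mass $1/n$ and label $(1+s_j)/2$, where $s_j\in\{-1,1\}$. Divide the remaining mass equally between $x_0$, labelled $0$, and $x_{m+1}$, labelled $1$. We average over independent fair signs $s_j$, which suffices to bound the supremum over $P$.

Except with probability $e^{-cn}$, each endpoint is sampled more often than all the interior points together. The empirical minimizers are then, on the support, among $h_0,\dots,h_m$. Let $N_j$ count the occurrences of $x_j$. Relative to $h_0$, the number of mistakes and the expected error of $h_t$ are respectively
$$X_t=\sum_{j=1}^tN_js_j\qquad\text{and}\qquad\frac1n\sum_{j=1}^ts_j.$$

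Let $\tau_-$ and $\tau_+$ be the first and last minimizers of $X$ on $\{0,\dots,m\}$. Let $U$ count the indices $j\in(\tau_-,\tau_+]$ with $N_j=0$. Given the sample, the signs at these indices remain independent and fair. Khintchine's inequality therefore gives
$$n\,\mathbb EW_S(0)\ge c\,\mathbb E\sqrt U-O(1).$$
The law of $(N_1,\dots,N_m)$ is within total variation distance $m^2/n$ of independent Poisson variables of mean one. Since $\sqrt U\le m$, replacing it by that law changes $\mathbb E\sqrt U$ by at most one.

After this replacement, $X$ is a symmetric aperiodic integer random walk with finite variance. Two classical estimates apply (Feller, 1971, Sections XII.7 and XV.5):
$$v_a:=\Pr(X_1>0,\dots,X_a>0)\ge\frac{c}{\sqrt{a+1}},\qquad\Pr(X_r=0)\ge\frac c{\sqrt r}.$$
Let $U_r$ count the zero steps among the first $r$. Since $\Pr(U_r<r/4)\le e^{-cr}$, we have $\mathbb E[\sqrt{U_r};X_r=0]\ge c$ for large $r$. This expectation is positive for each $r$, so the bound holds for all $r\ge1$.

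Any sequence of steps with sum zero has a cyclic shift whose partial sums are nonnegative. Cyclic shifts preserve $U_r$, so
$$e_r:=\mathbb E\big[\sqrt{U_r};\,X_r=0,\ \min_{t\le r}X_t\ge0\big]\ge c/r.$$
Split the walk at $\tau_-$ and $\tau_+$, and reverse its first part. Independence and symmetry give
$$\mathbb E\sqrt U=\sum_{r=1}^me_r\sum_{a+b=m-r}v_av_b\ge c\sum_{r=1}^m\frac1r\ge c\log n.$$
This proves the required lower bound. ■
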